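\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\target}{\mathbf{x}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\tb}{\bar t}
\newcommand{\tQ}{\tilde Q}

\title{The Maximum Random Corruption Level\\ of Quantile Randomized Kaczmarz}
\author{Claude}
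\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile randomized Kaczmarz (QRK) solves a corrupted linear system by projecting only onto equations with small residuals. Steinerberger (Inf.\ Inference 12(1):448--465, 2023) asked how much random corruption it can absorb on tall Gaussian systems, whether it can pass 50\%, and whether it can approach 100\%. The best known guarantees are about 32\% for oblivious corruption and 39.7\% for Gaussian corruption, and both require fresh rows in every iteration. This paper gives the exact threshold for every corruption law and every step size, both for a fixed system with $O(n)$ rows and for a streaming system. Below the threshold, QRK with a small quantile converges at the Kaczmarz rate. Above it, QRK stalls for superpolynomially many iterations, whichever quantile is used. For exact projections, the threshold is $9/(9+\sqrt6)\approx78.6\%$ under Gaussian corruption and $1/(1+4e^{-5/4})\approx46.6\%$ under the worst oblivious corruption, and in both cases the stall is exponentially long. The proof rests on a parabolic minimum principle for the drift of the error. We also show that damping the step and differencing the equations allows any corruption level below 100\%.
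\end{abstract}

\section{Introduction}

We consider the recovery of $\target\in\mathbb R^n$ from a tall matrix $\bA=[\ba_1,\dots,\ba_m]^\top$ with unit rows and a right-hand side
\begin{equation}\label{eq:problem}
\bb=\bA\target+\boldsymbol\epsilon,
\end{equation}
where a fraction $\beta$ of the entries of $\boldsymbol\epsilon$ are nonzero. The Kaczmarz method \cite{Kac} works with one equation at a time. With step size $\gamma\in(0,2)$, its update on row $j$ is
\begin{equation}\label{eq:rk}
\bx_{k+1}=\bx_k-\gamma(\langle\ba_j,\bx_k\rangle-b_j)\ba_j,
\end{equation}
and $\gamma=1$ gives the usual projection. On a consistent, well-conditioned system, random row selection reduces the expected squared error by a factor $1-c/n$ per step \cite{SV}. We call this the \emph{Kaczmarz rate}.

QRK, due to Haddock, Needell, Rebrova, and Swartworth \cite{HNRS}, carries out \eqref{eq:rk} only when the residual of row $j$ is at most the $q$-quantile of $D$ sampled residuals. For rows uniform on the sphere and sufficiently small $\beta$, it retains the Kaczmarz rate under adversarial corruption. This was proved for full-sample quantiles in \cite{HNRS}, for $D=O(\log T)$ over $T$ iterations in \cite{CCMW}, and for a variant with $D=O(\log m)$ and no iteration limit in \cite{CLNY}. Steinerberger \cite{Ste} obtained the explicit level $\beta\approx0.0056$ under a random matrix heuristic. Since experiments with random corruption suggest far greater robustness, he posed the following problem.

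\begin{question*}[{\cite[Question 2]{Ste}}]
``What is the maximum percentage of random corruption that the quantile Random Kaczmarz method can absorb for Gaussian Random matrices? Can one break the 50\% barrier?''
\end{question*}

His example of random corruption is a rescaled Gaussian vector, and he raised the possibility that every level below 100\% can be absorbed.

The closest earlier work is by Battaglia, Cai, Chen, Ma, Needell, and Wu \cite{BCCMNW}. In the streaming setting, where no row is used twice, their sufficient conditions reach $\beta\approx0.320$ for arbitrary oblivious corruption and $\beta\approx0.397$ for Gaussian corruption. They require $\beta<\min\{q,1-q\}$, so they cannot reach one half, and they do not show that QRK fails beyond these levels. Other algorithms are known to tolerate any $\beta<1$. Examples are Huber regression \cite{DNS} and, for streaming systems with symmetric corruption, the sign-gradient method of Jeong, Needell, and Rebrova \cite{JNR}, whose rate is within a factor $\log^2T$ of the Kaczmarz rate. For QRK itself, to our knowledge, the question has remained open.

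We answer it for every law $\nu$ of the nonzero corruptions. Set $\lambda=2/(2-\gamma)$ and
\begin{equation}\label{eq:formula}
\beta^*=\frac1{1+\rho},\qquad
\rho=\sup_{\sigma>0}\ \E_{\epsilon\sim\nu}\Big[\Big(\frac{\lambda\epsilon^2}{\sigma^2}-1\Big)e^{-\epsilon^2/(2\sigma^2)}\Big].
\end{equation}

\begin{theorem*}[Informal]
Fix $\nu,\gamma,\beta,q$. Let the rows be uniform on the sphere, and let $n$, $m/n$, and $D/\log T$ be sufficiently large. The following hold with high probability over $T$ iterations.
\begin{itemize}
\item If $\beta<\beta^*$ and $q$ is small enough, QRK converges at the Kaczmarz rate from any initial point.
\item If $\beta>\beta^*$, then for any $q\in(0,1)$ and any sufficiently distant initial point, the error stays above a fixed level as long as $T\le e^{cn}$. When $m$ is finite and $\nu$ has no exponential moment, we prove this for $T\le e^{c\sqrt n}$.
\end{itemize}
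\end{theorem*}

The paper makes three contributions.
\begin{enumerate}
\item \textbf{The exact threshold.} Proposition~\ref{prop:max} and Theorems~\ref{thm:below} and~\ref{thm:above} establish the statement above for fixed and streaming systems. For $\gamma=1$ the values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Corruption & Streaming guarantee of \cite{BCCMNW} & Exact threshold\\ \hline
Gaussian & $0.397$ & $9/(9+\sqrt6)\approx0.786$\\
Worst oblivious & $0.320$ & $1/(1+4e^{-5/4})\approx0.466$\\ \hline
\end{tabular}
\end{center}
Thus QRK breaks the 50\% barrier for Gaussian corruption, but not for all random corruption.

\item \textbf{Optimality of the quantile rule.} For streaming systems with Gaussian corruption, every rule that selects rows by their residuals stalls above the same threshold (Theorem~\ref{thm:rules}).

\item \textbf{Approaching 100\%.} With full-sample quantiles, QRK converges almost surely whenever $\beta<1-q$ (Theorem~\ref{thm:eventual}). For Gaussian corruption above the threshold, this takes $e^{\Theta(n)}$ iterations. Damped QRK on differences of equations has the Kaczmarz rate for every $\beta<1$ and every i.i.d.\ corruption (Corollary~\ref{cor:diff}).
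\end{enumerate}

Section~\ref{sec:prelim} sets up the algorithm and the model. Section~\ref{sec:main} proves the main results, Section~\ref{sec:explicit} evaluates $\beta^*$ for specific laws, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G\sim\mathcal N(0,1)$, the density of $\mathcal N(0,\tau)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. We write $\Phi_\alpha$ for the $\alpha$-quantile of $|G|$ and put $g(t)=\E[G^2\one_{|G|\le t}]$. The step size $\gamma\in(0,2)$ is fixed, with $\lambda=2/(2-\gamma)>1$ and $\gb=\gamma(2-\gamma)\in(0,1]$. The $q$-quantile of $D$ numbers is the one of rank $\max\{1,\lfloor qD\rfloor\}$ in increasing order. The letters $C,c$ denote positive constants that may differ between occurrences.

We use the following form of the Vapnik--Chervonenkis inequality.

\begin{lem}\label{lem:vc}
Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be independent, let $\eta>0$, and let $m\ge Cd/\eta^2$ for an absolute constant $C$. With probability at least $1-e^{-\eta^2m/2}$, every intersection $B$ of at most four open or closed half-spaces satisfies
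\[
\Big|\frac1m\sum_{i=1}^m\big(\one_{\xi_i\in B}-\PP(\xi_i\in B)\big)\Big|\le\eta.
\]
\end{lem}

These sets have VC dimension $O(d)$, so the expected supremum is $O(\sqrt{d/m})$ by \cite[Theorem 8.3.23]{Ver}. The proof there, by symmetrization and chaining, uses only independence. The bounded differences inequality then gives the lemma.

\subsection{Corruption model}

\begin{definition}[Random corruption]\label{def:model}
Let $\beta\in[0,1)$, let $\nu$ be a probability law on $\mathbb R\setminus\{0\}$, and put $\mu=(1-\beta)\delta_0+\beta\nu$.
\begin{itemize}
\item In the \emph{ensemble setting}, $\ba_1,\dots,\ba_m$ are i.i.d.\ ${\rm Unif}(S^{n-1})$. The corruptions $\epsilon_1,\dots,\epsilon_m$ are independent of each other and of $\bA$, and the average of their laws is $\mu$. The system \eqref{eq:problem} is generated once. To draw a row is to choose an index uniformly, with replacement.
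\item In the \emph{streaming setting}, written $m=\infty$, each drawn row consists of a fresh $\ba\sim{\rm Unif}(S^{n-1})$ and $b=\langle\ba,\target\rangle+\epsilon$, with an independent $\epsilon\sim\mu$.
\end{itemize}
\end{definition}

The ensemble setting includes i.i.d.\ corruption. It includes the model of \cite{Ste}, with exactly $\beta m$ random nonzero entries, after conditioning on their positions. It also includes any deterministic $\boldsymbol\epsilon$ chosen without knowledge of $\bA$.

\subsection{QRK and its drift}

\begin{algorithm}[H]
\caption{QRK with step size $\gamma$}\label{alg:qrk}
\begin{algorithmic}[1]
\REQUIRE $\bx_0\in\mathbb R^n$, $q\in(0,1)$, $\gamma\in(0,2)$, subsample size $D$, horizon $T$.
\FOR{$k=0,\dots,T-1$}
\STATE Draw rows $(\ba_{k+1,j},b_{k+1,j})$ for $j=0,\dots,D$, and set $r_j=\langle\ba_{k+1,j},\bx_k\rangle-b_{k+1,j}$.
\STATE Let $Q_{k+1}$ be the $q$-quantile of $|r_1|,\dots,|r_D|$.
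\STATE Set $\bx_{k+1}=\bx_k-\gamma r_0\one_{|r_0|\le Q_{k+1}}\ba_{k+1,0}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The case $\gamma=1$ is the method of \cite{HNRS,CCMW,BCCMNW}. We write $D=\infty$ for the full-sample quantile, which is the population quantile when $m=\infty$. The version in \cite{Ste} is the case $D=\infty$ with the rejected steps omitted. Terms such as $e^{-cD}$ and $C/m$ are zero when $D$ or $m$ is infinite.

For $\bx\ne\target$, let $\sigma=\|\bx-\target\|/\sqrt n$, and attach to a drawn row the variables
\[
Z=\langle\ba,\bx-\target\rangle/\sigma,\qquad R=Z-\epsilon/\sigma.
\]
Thus $R$ is the scaled residual. The symbols $\hat\PP$ and $\hat\E$ refer to the draw of one row, with the system and $\bx$ fixed. Put $\be_k=\bx_k-\target$, $V_k=\|\be_k\|^2/n$, and $\tQ_{k+1}=Q_{k+1}/\sqrt{V_k}$. Expanding the square gives
\begin{equation}\label{eq:step}
V_{k+1}=V_k\Big(1-\frac{Y_{k+1}}n\Big),\qquad
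Y_{k+1}=\psi(Z,R)\one_{|R|\le\tQ_{k+1}},
\end{equation}
where $(Z,R)$ belongs to the update row and
\[
\psi(z,r)=2\gamma zr-\gamma^2r^2=z^2-(z-\gamma r)^2.
\]

As is common for stochastic iterations in high dimension (see, e.g., \cite{BGJ}), we compare \eqref{eq:step} with a scalar Gaussian model. Let $\epsilon\sim\mu$ be independent of $G$, put $R_\sigma=G-\epsilon/\sigma$, and define
\[
P(\sigma,t)=\PP(|R_\sigma|\le t),\qquad h(\sigma,t)=\E\big[\psi(G,R_\sigma)\one_{|R_\sigma|\le t}\big].
\]
Both functions are continuous, and $P$ is strictly increasing in $t$. Hence the solution $t_q(\sigma)$ of $P(\sigma,t)=q$ is continuous, and so is the \emph{drift}
\[
H(\sigma)=h(\sigma,t_q(\sigma)).
\]
Positive drift corresponds to a decreasing error.

Since $\PP(|G-w|\le t)$ decreases with $|w|$, the function $P$ is non-decreasing in $\sigma$ and non-increasing in $\beta$. Moreover,
\begin{equation}\label{eq:P}
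(1-\beta)\PP(|G|\le t)\le P(\sigma,t)\le\PP(|G|\le t),\qquad t_q(\sigma)\ge\Phi_q.
\end{equation}
Finally, $|\psi(z,r)|\le4t(|z|+t)$ for $|r|\le t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\big[|\psi(G,R_\sigma)|\one_E\big]\le4t(1+t)\sqrt{\PP(E)}\qquad\text{for every event }E\subseteq\{|R_\sigma|\le t\}.
\end{equation}

\section{Main Results}\label{sec:main}

We first show that $H$ describes one step of QRK at all iterates simultaneously. We then determine when $H$ is positive at every scale, and deduce convergence and stalling. The last subsection treats selection rules other than the quantile rule.

\subsection{One-Step Bounds}

In the ensemble setting the iterate depends on the rows, so the Gaussian approximation has to be uniform in $\bx$.

\begin{lem}[Uniform approximation]\label{lem:uniform}
Let $\eta>0$ and $\tb\ge1$. There are $C,c$ depending only on $(\eta,\tb,\gamma)$ with the following property. If $n\ge C$ and $m\ge Cn$, then with probability at least $1-Ce^{-cm}$ over the system, for all $\bx\ne\target$, all intervals $I,J$, and all $t\in[0,\tb]$,
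\begin{enumerate}
\item[(a)] $\hat\E Z^2\le4$;
\item[(b)] $|\hat\PP(Z\in I,R\in J)-\PP(G\in I,R_\sigma\in J)|\le\eta$;
\item[(c)] $|\hat\E[\psi(Z,R)\one_{|R|\le t}]-h(\sigma,t)|\le\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
If $m=\infty$, then $\hat\E Z^2=1$. Otherwise $\hat\E Z^2\le n\|\bA\|^2/m$. The vectors $\sqrt n\,\ba_i$ are independent, isotropic, and sub-Gaussian with an absolute constant, so $n\|\bA\|^2\le4m$ with probability at least $1-2e^{-cm}$ \cite[Theorem 4.6.1]{Ver}. This proves (a).

The event in (b) is an intersection of at most four half-spaces in the variable $(\ba,\epsilon)\in\mathbb R^{n+1}$. By Lemma~\ref{lem:vc}, its empirical probability is uniformly within $\eta/2$ of its probability for a fresh row. For a fresh row, $Z$ is independent of $\epsilon\sim\mu$ and has density
\begin{equation}\label{eq:pin}
\pi_n(z)=\pi_n(0)(1-z^2/n)_+^{(n-3)/2}.
\end{equation}
This density tends to $\varphi$ pointwise, and hence in $L^1$. So (b) holds for large $n$.

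For (c), fix $M\ge\tb$. If $|z|>M$ and $|r|\le\tb$, then $|\psi(z,r)|\le8\tb z^2/M$. By (a), we may choose $M$ so that this region contributes at most $\eta/4$ to each of the two expectations. Partition $[-M,M]\times[-\tb,\tb]$ into finitely many rectangles on which $\psi$ varies by at most $\eta/8$. Their intersections with $\{|r|\le t\}$ are again rectangles. Replacing $\psi$ by a constant on each of them and applying (b) with a sufficiently small tolerance proves (c).
\end{proof}

\begin{lem}[One step of QRK]\label{lem:step}
Let $q\in(0,1)$, $\tb\ge1$, and $\kappa,\delta>0$. There are $C,c$ depending only on these parameters and $\gamma$ such that, for $n\ge C$, $m\ge Cn$, and $D\ge C$, the following holds with probability at least $1-Ce^{-cm}$ over the system.

For every $\bx_k\ne\target$ with $P(\sqrt{V_k},\tb)\ge q+\kappa$, there is an event $S_{k+1}$, determined by $(\bx_k,\tQ_{k+1})$, such that $\PP(S_{k+1}^c\mid\bx_k)\le2e^{-cD}$. On this event,
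\begin{gather*}
\Phi_{q/2}\le\tQ_{k+1}\le\tb,\qquad V_{k+1}\ge(1-4\tb/\sqrt n)V_k>0,\\
\big|\E[Y_{k+1}\mid\bx_k,\tQ_{k+1}]-H(\sqrt{V_k})\big|\le\delta.
\end{gather*}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:uniform} with $\eta$ so small that $3\eta\le\min\{q/2,\kappa\}$ and $\eta+4\tb(1+\tb)\sqrt{3\eta}\le\delta$. Let $\sigma=\sqrt{V_k}$, $t_\pm=t_{q\pm3\eta}(\sigma)$, and $S_{k+1}=\{t_-\le\tQ_{k+1}\le t_+\}$. We have $t_-\ge\Phi_{q/2}$ by \eqref{eq:P}, and $t_+\le\tb$ by hypothesis.

Part (b) gives $\hat\PP(|R|\le t_+)\ge q+2\eta$ and $\hat\PP(|R|\le t_-)\le q-2\eta$. By Hoeffding's inequality, except with probability $2e^{-2\eta^2D}$, at least $(q+\eta)D$ subsampled rows have $|R|\le t_+$ and at most $(q-\eta)D$ have $|R|\le t_-$. This implies $S_{k+1}$ once $\eta D\ge1$. For $D=\infty$, the two bounds on $\hat\PP$ imply $S_{k+1}$ directly.

On $S_{k+1}$ the step has length at most $2\tb\sigma=2\tb\|\be_k\|/\sqrt n$, which gives the bound on $V_{k+1}$. The update row is drawn independently of the subsample. By (c), the conditional mean of $Y_{k+1}$ is therefore within $\eta$ of $h(\sigma,\tQ_{k+1})$. Since $|P(\sigma,\tQ_{k+1})-q|\le3\eta$, inequality \eqref{eq:cs} shows that $h(\sigma,\tQ_{k+1})$ is within $4\tb(1+\tb)\sqrt{3\eta}$ of $H(\sigma)$.
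\end{proof}

\subsection{Maximum Tolerable Corruption Level}

In this subsection $\nu$ and $\gamma$ are fixed, while $q$ and $\beta$ vary.

\begin{definition}[Feasible pairs]
A pair $(q,\beta)\in(0,1)\times[0,1)$ is \emph{feasible} if $H(\sigma)\ge0$ for all $\sigma>0$. We set $\beta^*(q)=\sup\{\beta:(q,\beta)\text{ is feasible}\}$.
\end{definition}

The pair $(q,0)$ is always feasible, because then $h(\sigma,t)=\gb g(t)$. In general, given $\epsilon/\sigma=w$, the residual $R_\sigma$ has density $\varphi(r)e^{-rw-w^2/2}$, and $\psi(r+w,r)=\gb(r^2+\lambda rw)$. Averaging the contributions of $r$ and $-r$ yields
\begin{equation}\label{eq:kernel}
h(\sigma,t)=\gb\int_{-t}^tr^2\varphi(r)\big[1-\beta+\beta\,\E_\nu K(r,\epsilon/\sigma)\big]\,dr,
\end{equation}
where
\[
K(r,w)=e^{-w^2/2}\Big(\cosh(rw)-\lambda w^2\frac{\sinh(rw)}{rw}\Big).
\]
The kernel is continuous, $K(r,0)=1$, and $|K(r,w)|\le(1+\lambda w^2)e^{-w^2/2+|rw|}$. It is thus bounded and uniformly continuous on every strip $|r|\le\tb$. By dominated convergence, uniformly for $|r|\le\tb$,
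\begin{equation}\label{eq:limits}
\lim_{\sigma\to0}\E_\nu K(r,\epsilon/\sigma)=0,\qquad\lim_{\sigma\to\infty}\E_\nu K(r,\epsilon/\sigma)=1.
\end{equation}
The constant in \eqref{eq:formula} is $\rho=-\inf_\sigma\E_\nu K(0,\epsilon/\sigma)$, so $0\le\rho<\infty$.

Formula \eqref{eq:kernel} identifies $\beta^*$ as the threshold for very small quantiles. The difficulty is to exclude a better choice of $q$. At a given scale $\sigma$, raising the acceptance level can turn a negative drift into a positive one. The next lemma shows that the negative drift must then reappear at another scale.

\begin{lem}[Minimum principle]\label{lem:min}
If $(q,\beta)$ is feasible, then $q\le1-\beta$, and
\[
h(\sigma,t)\ge0\qquad\text{for all }\sigma>0\text{ and }0\le t\le t_q(\sigma).
\]
\end{lem}

We first verify the claim for small $\sigma$. We then show that a rescaling of $h$ is a strict supersolution of the radial heat equation in five dimensions, with $\sigma^2$ as time. The classical minimum principle argument \cite{PW} then applies in the region below the quantile curve.

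\begin{proof}
\emph{Step 1: small scales.} Write $t_q=t_q(\sigma)$ and $E_\sigma=\{\epsilon\ne0,\ |R_\sigma|\le t_q\}$. By the definition of $t_q$,
\[
\PP(E_\sigma)=q-(1-\beta)+(1-\beta)\PP(|G|>t_q).
\]
Suppose that $q>1-\beta$. Then $\PP(E_\sigma)$ is bounded away from zero, while $|(1-\gamma)G+\gamma\epsilon/\sigma|\to\infty$ on $\{\epsilon\neq0\}$ as $\sigma\to0$. Hence
\[
H(\sigma)\le1-\E\big[((1-\gamma)G+\gamma\epsilon/\sigma)^2\one_{E_\sigma}\big]\longrightarrow-\infty,
\]
contrary to feasibility. So $q\le1-\beta$, and $\PP(E_\sigma)\le\PP(|G|>t_q)$.

Let $\ell(\sigma)=4t_q(1+t_q)\sqrt{\PP(E_\sigma)}$. For any $M>0$, separating the cases $t_q>M$ and $t_q\le M$ gives
\[
\ell(\sigma)\le\sup_{t>M}4t(1+t)\sqrt{\PP(|G|>t)}+4M(1+M)\sqrt{\PP(\epsilon\ne0,\ |R_\sigma|\le M)}.
\]
Letting $\sigma\to0$ and then $M\to\infty$ shows that $\ell(\sigma)\to0$. Now let $\sigma$ be sufficiently small. For $t\le1$ we have $h(\sigma,t)\ge0$ by \eqref{eq:kernel} and \eqref{eq:limits}. For $1\le t\le t_q$, inequality \eqref{eq:cs} gives $h(\sigma,t)\ge\gb(1-\beta)g(1)-\ell(\sigma)\ge0$.

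\emph{Step 2: a supersolution.} Changing the sign of $\epsilon$ affects neither $P$ nor $h$, so we may assume that $\mu$ is symmetric. The density
\[
p(\tau,y)=\E\varphi_\tau(y+\epsilon)
\]
of $\sqrt\tau G-\epsilon$ is then positive, smooth for $\tau>0$, and even in $y$. It satisfies $\mathcal Lp=0$, where $\mathcal L=\partial_\tau-\frac12\partial_y^2$. Define
\[
u(\tau,y)=\tau^{-1/\lambda}(-2\tau p_y-\gamma yp),\qquad
F(\tau,y)=\int_0^yr\,u(\tau,r)\,dr,\qquad W=F/y^3.
\]
Since $u$ is smooth and odd in $y$, the function $U=u/y$ is smooth and even. The same is therefore true of $W(\tau,y)=\int_0^1s^2U(\tau,sy)\,ds$.

The identity $z\varphi_\tau(z)=-\tau\varphi_\tau'(z)$, which underlies Tweedie's formula \cite{Efr}, gives for $y>0$
\[
\tau\,h\big(\sqrt\tau,y/\sqrt\tau\big)
=\int_{-y}^y\E\big[(2\gamma r(r+\epsilon)-\gamma^2r^2)\varphi_\tau(r+\epsilon)\big]dr
=2\gamma\tau^{1/\lambda}y^3W(\tau,y).
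\]
Thus $W(\tau,y)$ has the sign of $h(\sqrt\tau,y/\sqrt\tau)$.

We have $\mathcal L(\tau p_y)=p_y$ and $\mathcal L(yp)=-p_y$. Because $2/\lambda=2-\gamma$, the terms containing $p_y$ cancel in
\[
\mathcal Lu=\tau^{-1/\lambda}\Big(-(2-\gamma)p_y+\frac{2\tau p_y+\gamma yp}{\lambda\tau}\Big)
=\frac\gamma\lambda\tau^{-1-1/\lambda}\,yp.
\]
Furthermore,
\[
\int_0^yr\,u_{yy}(\tau,r)\,dr=yu_y-u=F_{yy}-\frac2yF_y=y^3\Big(W_{yy}+\frac4yW_y\Big).
\]
Integrating $r\,\mathcal Lu(\tau,r)$ over $[0,y]$ and dividing by $y^3$, we obtain
\begin{equation}\label{eq:super}
W_\tau-\frac12\Big(W_{yy}+\frac4yW_y\Big)=\frac\gamma\lambda\tau^{-1-1/\lambda}\int_0^1s^2p(\tau,sy)\,ds>0.
\end{equation}
By evenness and continuity this holds for all real $y$, with $W_y/y$ read as $W_{yy}$ at $y=0$.

\emph{Step 3: comparison.} Let $y_q(\tau)=\sqrt\tau\,t_q(\sqrt\tau)$, and consider the compact set
\[
\Omega=\{(\tau,y):\tau_0\le\tau\le\tau_1,\ |y|\le y_q(\tau)\},
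\]
where $\tau_0>0$ is small enough for Step 1. On $\Omega$, we have $W\ge0$ where $\tau=\tau_0$ by Step 1, and where $|y|=y_q(\tau)$ by feasibility. Suppose that the minimum of $W$ is attained at a point with $\tau>\tau_0$ and $|y|<y_q(\tau)$. At this point $W_y=0$ and $W_{yy}\ge0$. Also $W_\tau\le0$, since by continuity of $y_q$ the set $\Omega$ contains $(\tau',y)$ for all $\tau'$ slightly below $\tau$. This contradicts \eqref{eq:super}. Hence $W\ge0$ on $\Omega$, and letting $\tau_0\to0$ and $\tau_1\to\infty$ finishes the proof.
\end{proof}

\begin{prop}[Maximum tolerable corruption level]\label{prop:max}
For every $\nu$ and $\gamma$, the following hold.
\begin{enumerate}
\item[(a)] If $\beta<\beta^*(q)$, then $H(\sigma)\ge\gb g(\Phi_q)(\beta^*(q)-\beta)$ for all $\sigma$. If $\beta>\beta^*(q)$, then $H(\sigma)<0$ for some $\sigma$.
\item[(b)] The function $\beta^*(q)$ is non-increasing, and $\beta^*(q)\le\min\{1-q,\beta^*\}$, with $\beta^*$ as in \eqref{eq:formula}.
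\item[(c)] For each $\eta>0$ there is $q_0>0$, depending only on $(\eta,\gamma)$, such that $\beta^*(q)\ge\beta^*-\eta$ for $q\le q_0$.
\end{enumerate}
In particular, $\sup_q\beta^*(q)=\lim_{q\downarrow0}\beta^*(q)=\beta^*$.
\end{prop}

\begin{proof}
(a) The second claim holds by definition. For the first, take a feasible pair $(q,\beta')$ with $\beta'>\beta$, and indicate the corruption level by a subscript. Since $h$ is affine in $\beta$,
\[
h_\beta(\sigma,t)=\frac\beta{\beta'}h_{\beta'}(\sigma,t)+\Big(1-\frac\beta{\beta'}\Big)\gb g(t).
\]
Evaluate this at $t=t_{q,\beta}(\sigma)$, which lies in $[\Phi_q,t_{q,\beta'}(\sigma)]$. The first term is nonnegative by Lemma~\ref{lem:min}, and the second is at least $(\beta'-\beta)\gb g(\Phi_q)$. Now take the supremum over $\beta'$.

(b) Let $(q,\beta)$ be feasible. By Lemma~\ref{lem:min}, we have $\beta\le1-q$, and $(q',\beta)$ is feasible for every $q'<q$. The lemma also gives $h(\sigma,t)\ge0$ for small $t$. Dividing \eqref{eq:kernel} by $t^3$ and letting $t\to0$ shows that $1-\beta+\beta\E_\nu K(0,\epsilon/\sigma)\ge0$ for all $\sigma$. This says that $\beta\le1/(1+\rho)$.

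(c) We may assume $\eta<\beta^*$. Put $\beta=\beta^*-\eta$, so that $1-\beta\ge1-\beta-\beta\rho\ge\eta$. Choose $r_0>0$, depending only on $(\eta,\gamma)$, such that $|K(r,w)-K(0,w)|\le\eta$ for all $|r|\le r_0$ and all $w$. The bracket in \eqref{eq:kernel} is then nonnegative for $|r|\le r_0$. If $q\le q_0:=\eta\,\PP(|G|\le r_0)$, then \eqref{eq:P} gives $t_q(\sigma)\le r_0$ for all $\sigma$. Hence $(q,\beta)$ is feasible.
\end{proof}

\subsection{Convergence and Stalling}

We now show that $\beta^*(q)$ is the threshold of Algorithm~\ref{alg:qrk} itself. The theorems in this subsection cover both settings of Definition~\ref{def:model}. In their displayed bounds the system is fixed, and only the draws of the algorithm are random.

\begin{thm}[Convergence below the threshold]\label{thm:below}
Suppose that $\beta\le\beta^*(q)-\Delta$ with $\Delta>0$, and put $c_0=\gb g(\Phi_q)\Delta/4$. There are $C,c$ depending only on $(q,\gamma,\Delta)$ such that, for $n\ge C$, $m\ge Cn$, and $D\ge C$, the following holds with probability at least $1-Ce^{-cm}$ over the system. For every $\bx_0\ne\target$ and $T\ge1$,
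\[
\PP\big(\|\be_T\|^2\le e^{-c_0T/n}\|\be_0\|^2\big)\ge1-e^{-c_0T/n}-2Te^{-cD}.
\]
\end{thm}

\begin{proof}
Proposition~\ref{prop:max} gives $H\ge4c_0$ and $1-\beta\ge q+\Delta$. Choose $\tb\ge1$ with $\PP(|G|>\tb)\le\Delta/2$. By \eqref{eq:P}, $P(\sigma,\tb)\ge q+\Delta/2$ for all $\sigma$. Lemma~\ref{lem:step} with $\kappa=\Delta/2$ and $\delta=2c_0$, together with \eqref{eq:step}, yields
\[
\E[V_{k+1}\one_{S_{k+1}}\mid\bx_k]\le(1-2c_0/n)V_k.
\]
We iterate this bound as in \cite[Lemma 3.5]{CCMW}. Let $S$ be the event that $S_1,\dots,S_T$ all occur. On $S$ no iterate equals $\target$, and the tower property gives $\E[V_T\one_S]\le e^{-2c_0T/n}V_0$. Since $\PP(S^c)\le2Te^{-cD}$, Markov's inequality proves the claim.
\end{proof}

In particular, $D=O(\log T)$ suffices. For the converse, we show that an interval of negative drift is hard to cross. The following lemma is a variant of Hajek's drift bound \cite{Haj}, which was used to prove convergence in \cite{JNR}.

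\begin{lem}[Barrier]\label{lem:barrier}
Let $V_{k+1}=V_k(1-Y_{k+1}/n)$, where $V_k$, $Y_k$, and the events $S_k$ are adapted to a filtration $(\mathcal F_k)$. Let $0<v_1<v_2\le V_0$, $\theta_0>0$, and $\alpha=(v_2-v_1)/(2v_2)$. Suppose that, whenever $V_k\ge v_1$,
\begin{enumerate}
\item[(i)] $\PP(S_{k+1}^c\mid\mathcal F_k)\le p_f$, and $V_{k+1}\ge(1-\alpha)V_k$ on $S_{k+1}$;
\item[(ii)] if $V_k\le v_2$, then $\E[e^{\theta Y_{k+1}}\one_{S_{k+1}}\mid\mathcal F_k]\le1$ for all $\theta\in[0,\theta_0]$.
\end{enumerate}
Then $\PP(\min_{k\le T}V_k<v_1)\le Tp_f+2Te^{-\alpha\theta_0n}$ for all $T\ge1$.
\end{lem}

\begin{proof}
Let $J$ be the first $k$ with $V_k<v_1$, and set
\[
\Psi(v)=e^{-\theta_0n(v-v_1)/v_2},\qquad M_k=\Psi(V_{k\wedge J})\prod_{j=1}^{k\wedge J}\one_{S_j}.
\]
Suppose that $k<J$. If $V_k\le v_2$, then $\Psi(V_{k+1})=\Psi(V_k)e^{\theta Y_{k+1}}$ with $\theta=\theta_0V_k/v_2$, so $\E[M_{k+1}\mid\mathcal F_k]\le M_k$ by (ii). If $V_k>v_2$, then $V_{k+1}\ge(v_1+v_2)/2$ on $S_{k+1}$, so $M_{k+1}\le e^{-\alpha\theta_0n}$. As also $M_0\le e^{-\alpha\theta_0n}$, we get $\E M_T\le(T+1)e^{-\alpha\theta_0n}$. On $\{J\le T\}$, either $M_T\ge1$ or some $S_j$ with $j\le J\wedge T$ fails. The latter event has probability at most $Tp_f$.
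\end{proof}

\begin{thm}[Stalling above the threshold]\label{thm:above}
Suppose that $\beta>\beta^*(q)$, which holds for every $q\in(0,1)$ if $\beta>\beta^*$. Put $N=n$ if $m=\infty$ or if $\E_\nu e^{s|\epsilon|}<\infty$ for some $s>0$, and put $N=\sqrt n$ otherwise. There are $0<v_1<v_2$ and $C,c$, depending only on $(q,\gamma,\beta,\nu)$, such that for $n\ge C$, $m\ge Cn$, and $D\ge C$, the following holds with probability at least $1-C/m$ over the system. For every $\bx_0$ with $\|\be_0\|^2\ge nv_2$ and every $T\ge1$,
\[
\PP\Big(\min_{k\le T}\|\be_k\|^2<nv_1\Big)\le2T\big(e^{-cN}+e^{-cD}\big).
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:max}(a) and continuity, there are $v_1<v_2$ and $\delta>0$ with $H(\sqrt v)\le-2\delta$ on $[v_1,v_2]$. Let $\kappa=(1-q)/2$, and choose $\tb\ge1$ with $P(\sqrt{v_1},\tb)\ge q+\kappa$. Since $P$ is non-decreasing in $\sigma$, Lemma~\ref{lem:step} applies whenever $V_k\ge v_1$. For large $n$ it gives condition (i) of Lemma~\ref{lem:barrier} with $p_f=2e^{-cD}$.

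To check (ii), let $V_k\in[v_1,v_2]$. On $S_{k+1}$ we have $|Y_{k+1}|\le B:=4\tb(|Z|+\tb)\one_{|R|\le\tb}$. We claim that there are constants $C_1,c_1$ such that
\begin{equation}\label{eq:moment}
\hat\E[B^2e^{\theta B}]\le C_1\qquad\text{for }0\le\theta\le c_1N/n.
\end{equation}
There are three cases.
\begin{itemize}
\item If $N=\sqrt n$, then $|Z|\le\sqrt n$ gives $\theta B\le1$ for small $c_1$, and Lemma~\ref{lem:uniform}(a) bounds $\hat\E B^2$.
\item If $m=\infty$, then $Z$ is sub-Gaussian with an absolute constant.
\item If $m<\infty$ and $\E_\nu e^{s|\epsilon|}<\infty$, then Chebyshev's inequality gives $m^{-1}\sum_ie^{s|\epsilon_i|/2}\le C$ with probability at least $1-C/m$. On $\{|R|\le\tb\}$ we have $|Z|\le\tb+|\epsilon|/\sqrt{v_1}$. So \eqref{eq:moment} holds for all the relevant $\bx_k$ at once.
\end{itemize}
Using $e^y\le1+y+y^2e^{|y|}$, we find that on $S_{k+1}$,
\[
\E[e^{\theta Y_{k+1}}\mid\bx_k,\tQ_{k+1}]\le1-\theta\delta+C_1\theta^2\le1
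\]
for $0\le\theta\le\theta_0:=\min\{c_1,\delta/C_1\}N/n$. Lemma~\ref{lem:barrier} completes the proof.
\end{proof}

Multiplying the corruptions by $a>0$ multiplies $v_1,v_2$ by $a^2$ and leaves $\beta^*(q),C,c$ unchanged. The stall therefore occurs when the clean residuals have shrunk to the size of the corruptions. By \eqref{eq:kernel} and \eqref{eq:limits}, the drift is positive at much smaller scales whenever $\beta<1-q$. Experiments with very large corruptions, such as those in \cite[Section 4.2]{BCCMNW}, start at these smaller scales.

With full-sample quantiles the stall eventually ends. The next result shows in particular that the order $e^{cn}$ in Theorem~\ref{thm:above} cannot be improved.

\begin{thm}[Eventual convergence]\label{thm:eventual}
Let $D=\infty$ and $\beta<1-q$. There are $C,c$ depending only on $(q,\gamma,\beta,\nu)$ such that, for $n\ge C$ and $m\ge Cn$, with probability at least $1-Ce^{-cm}$ over the system,
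\[
\E\|\be_T\|^2\le e^{Cn}\exp(-Te^{-Cn})\|\be_0\|^2\qquad\text{for all }\bx_0\ne\target\text{ and }T\ge1.
\]
For such a system, $\bx_T\to\target$ almost surely.
\end{thm}

\begin{proof}
By \eqref{eq:P}, there are $\tb\ge1$ and $\kappa>0$ with $P(\sigma,\tb)\ge q+\kappa$ for all $\sigma$. Thus $\Phi_q\le t_q\le\tb$. By \eqref{eq:kernel} and \eqref{eq:limits}, there are $\delta>0$ and $0<2v_1<v_2$ with $H(\sqrt v)\ge2\delta$ outside $[2v_1,v_2]$. The event $S_{k+1}$ of Lemma~\ref{lem:step} is now certain. Hence $\E[Y_{k+1}\mid\bx_k]\ge\delta$ when $V_k\notin[2v_1,v_2]$, and by \eqref{eq:cs} this mean is always at least $-C_1$ for a constant $C_1$.

Fix $s\in(\gamma/2,1)$ and let $I=[s\Phi_{q/2},\Phi_{q/2}]$. On $I\times I$, the function $\psi(z,r)=\gamma r(2z-\gamma r)$ has a positive minimum, and every row with $R\in I$ is accepted. Lemma~\ref{lem:uniform}(b) with a small tolerance gives $\hat\PP(Z\in I,R\in I)\ge\frac12(1-\beta)\PP(G\in I)$. So there is $c_1\in(0,1)$ with $\PP(Y_{k+1}\ge c_1\mid\bx_k)\ge c_1$ at every iterate.

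Let $L=(C_1+\delta)/(c_1^3v_1)$, and define a concave function $f$ by $f(0)=0$ and
\[
f'(v)=\exp\big(-Ln\,(\min\{v,v_2\}-v_1)_+\big).
\]
Write $A_k=f'(V_k)V_k/n$. Concavity gives $f(V_{k+1})\le f(V_k)-A_kY_{k+1}$. If $V_k\in[2v_1,v_2]$ and $Y_{k+1}\ge c_1$, the gap in this inequality is at least
\[
\int_{V_k(1-c_1/n)}^{V_k}\big(f'(v)-f'(V_k)\big)dv\ge f'(V_k)\frac{Ln}2\Big(\frac{c_1V_k}n\Big)^2\ge A_kLc_1^2v_1.
\]
By the choice of $L$, we get $\E[f(V_{k+1})\mid\bx_k]\le f(V_k)-\delta A_k$ at every scale. Since $e^{-Lv_2n}\le f'\le1$, it follows that
\[
\E f(V_T)\le\big(1-\delta e^{-Lv_2n}/n\big)^Tf(V_0),\qquad e^{-Lv_2n}v\le f(v)\le v.
\]
This gives the stated bound. It is summable in $T$, which implies almost sure convergence.
\end{proof}

\begin{remark}[Comparison with previous analyses]
Computing the effect of an oblivious corruption at a given acceptance level by a direct expectation is the idea of \cite{BCCMNW}, and $h$ refines their joint one-step bound. That bound discards the corrupted steps that reduce the error, whereas $h$ keeps them. They also bound the quantile from below as for an adversary, which forces $q>\beta$. Under random corruption $t_q\ge\Phi_q$ for every $\beta$, and Proposition~\ref{prop:max} shows that small quantiles tolerate the most. Lemma~\ref{lem:uniform} removes the need for fresh rows, and Lemma~\ref{lem:min} supplies the converse for all $q$ at once.
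\end{remark}

\subsection{Arbitrary Selection Rules}

A \emph{residual-based rule} in the streaming setting draws $D<\infty$ fresh rows per iteration and applies \eqref{eq:rk} to at most one of them. Its choice may depend on the entire past and on extra randomness, but it may depend on the fresh rows only through their residuals. This covers QRK with any subsample size and with adaptive quantiles, as well as greedy and residual-weighted selection.

\begin{thm}[No selection rule does better]\label{thm:rules}
Let $m=\infty$, let $\nu$ be a centered Gaussian law, and suppose that
\begin{equation}\label{eq:gauss}
\beta>\beta^*_{\rm Gauss}:=\frac{9(2-\gamma)}{9(2-\gamma)+\sqrt6\,\gamma^{3/2}}.
\end{equation}
There are $0<v_1<v_2$ and $C,c$, depending only on $(\gamma,\beta,\nu)$, such that for $n\ge C$ and $\|\be_0\|^2\ge nv_2$, every residual-based rule satisfies
\[
\PP\Big(\min_{k\le T}\|\be_k\|^2<nv_1\Big)\le4TDe^{-cn}\qquad\text{for all }T\ge1.
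\]
\end{thm}

Section~\ref{sec:explicit} shows that $\beta^*_{\rm Gauss}$ is exactly the threshold \eqref{eq:formula} of QRK for this law. The proof finds a range of scales at which no value of the residual makes a step profitable.

\begin{proof}
By scaling, take $\nu=\mathcal N(0,1)$. A corrupted row then has $\epsilon/\sqrt{V_k}\sim\mathcal N(0,\omega)$ with $\omega=1/V_k$. At $\omega=6/\gamma-1>2$, hypothesis \eqref{eq:gauss} is equivalent to
\begin{equation}\label{eq:window}
\frac{1-\beta}\beta\,\gb\sqrt{1+\omega}<\gamma^2-\frac{2\gamma}{1+\omega}.
\end{equation}
Choose $v_1<v_2$ so that $\omega>2$ and \eqref{eq:window} hold for all $V_k\in[v_1,v_2]$, and fix such a $V_k$.

With $\pi_n$ as in \eqref{eq:pin}, set
\[
\Lambda(y)=\log\int\pi_n(z)e^{-z^2/(2\omega)+yz}dz.
\]
This function is even and convex, and $\Lambda''(y)$ is the variance of the density proportional to the integrand. On the support, $-(\log\pi_n)''\ge1-3/n$. A density $e^{-\phi}$ on an interval with $\phi''\ge a>0$ has variance at most $1/a$ \cite{BL}. Hence
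\[
\Lambda''\le s_n:=(1-3/n+1/\omega)^{-1},\qquad\Lambda'(y)\le s_ny\quad(y\ge0).
\]

The clean and corrupted parts of the density of $R$ are
\[
d_0(r)=(1-\beta)\pi_n(r)\le d_0(0)e^{-(1-3/n)r^2/2},\qquad
d_1(r)=\beta\varphi_\omega(r)e^{\Lambda(r/\omega)}\ge d_1(0)e^{-r^2/(2\omega)}.
\]
For $n\ge30$, this gives $d_0(r)\le\zeta_ne^{-r^2/5}d_1(r)$, where $\zeta_n=d_0(0)/d_1(0)$. As $n\to\infty$, we have $\zeta_n\to(1-\beta)\sqrt{1+\omega}/\beta$ uniformly for $V_k\in[v_1,v_2]$.

Condition on $R=r$. By symmetry we may assume $r\ge0$. A clean row has $\psi(Z,R)=\gb r^2$. For a corrupted row and $\theta\ge0$, the conditional mean of $e^{\theta\psi(Z,R)}$ is
\[
\exp\big(\Lambda(r/\omega+2\theta\gamma r)-\Lambda(r/\omega)-\theta\gamma^2r^2\big)\le e^{-\theta Br^2},
\qquad B=\gamma^2-\frac{2\gamma s_n}\omega-2\theta\gamma^2s_n.
\]
Since $s_n/\omega\to1/(1+\omega)$, inequality \eqref{eq:window} provides a constant $\theta_0\in(0,1/25]$ such that $\zeta_n\gb\le B$ for all large $n$ and all $\theta\le\theta_0$. Also $\theta(\gb+B)\le1/5$. Therefore
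\begin{align*}
(d_0+d_1)(r)\big(\E[e^{\theta\psi(Z,R)}\mid R=r]-1\big)
&\le d_0(r)(e^{\theta\gb r^2}-1)-d_1(r)(1-e^{-\theta Br^2})\\
&\le d_1(r)\theta r^2\big(\zeta_n\gb e^{(\theta\gb-1/5)r^2}-Be^{-\theta Br^2}\big)\le0.
\end{align*}

Let $Y_{k+1}$ be $\psi(Z,R)$ for the selected row, or zero if no row is selected. Given the past, the $D$ residuals, and the randomness of the rule, the selected $Z$ has the conditional law just considered. So condition (ii) of Lemma~\ref{lem:barrier} holds for any event $S_{k+1}$. Take $S_{k+1}$ to be the event that all $D$ rows have $Z^2\le\alpha n$, with $\alpha$ as in that lemma. Since $\psi(Z,R)\le Z^2$ and $Z$ is sub-Gaussian, condition (i) holds with $p_f=2De^{-cn}$. The lemma gives the claim.
\end{proof}

\section{Explicit Results}\label{sec:explicit}

\subsection{Computation of \texorpdfstring{$\beta^*$}{beta*}}

Write $w=\epsilon/\sigma$, so that $\rho=\sup_\sigma\E_\nu[(\lambda w^2-1)e^{-w^2/2}]$. This quantity depends only on the law of $|\epsilon|$. It is invariant under scaling and convex in $\nu$.

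\paragraph{Gaussian corruption.}
If $w\sim\mathcal N(0,s^2-1)$ with $s>1$, the expectation equals $(\lambda-1)/s-\lambda/s^3$. It is largest at $s^2=6/\gamma$, which gives
\[
\rho=\frac{\sqrt6\,\gamma^{3/2}}{9(2-\gamma)}.
\]
Thus $\beta^*=\beta^*_{\rm Gauss}$. It equals $9/(9+\sqrt6)$ at $\gamma=1$, and $1-\beta^*\sim\sqrt6\,\gamma^{3/2}/18$ as $\gamma\to0$. By convexity, scale mixtures of Gaussians, such as the Laplace and Cauchy laws, have thresholds at least as large.

\paragraph{The worst oblivious corruption.}
The function $(\lambda w^2-1)e^{-w^2/2}$ is largest at $w^2=2+1/\lambda$. Hence
\[
\rho\le\rho_{\max}:=2\lambda e^{-1-1/(2\lambda)},
\]
with equality when $|\epsilon|$ is constant. At $\gamma=1$, the smallest threshold is therefore $1/(1+4e^{-5/4})$. It is attained by adding the same number to every corrupted entry. Proposition~\ref{prop:max}(c) and Theorem~\ref{thm:below} are uniform in $\nu$. So for each $\beta$ below this level, one choice of $q$ works for every corruption vector chosen independently of $\bA$. Damping alone cannot raise the worst-case threshold beyond $1/(1+2e^{-3/2})\approx0.691$.

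\begin{remark}[Time-varying corruption]
The streaming model of \cite{BCCMNW} lets $\nu$ differ from row to row. Its threshold is also $1/(1+\rho_{\max})$. Failure above this level follows from the constant corruption. Below it, let $\eta=1-\beta(1+\rho_{\max})>0$. By \eqref{eq:kernel} and uniform continuity of $K$, there is $r_0>0$ such that $h(\sigma,t)\ge\eta\gb g(t)/2$ for all $t\le r_0$, all $\sigma$, and all $\nu$. Take $q=(1-\beta)\PP(|G|\le r_0)/2$. For large $n$, \eqref{eq:P} and Hoeffding's inequality place $\tQ_{k+1}$ in $[\Phi_{q/2},r_0]$, except with probability $2e^{-cD}$. On this event, Lemma~\ref{lem:uniform}(c), applied to the law of the update row, bounds the conditional mean of $Y_{k+1}$ below by a positive constant. The proof of Theorem~\ref{thm:below} then applies.
\end{remark}

\paragraph{Uniform and unimodal corruption.}
If $|w|$ is uniform on $[0,a]$, the expectation equals
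\[
\frac{\lambda-1}a\int_0^ae^{-x^2/2}dx-\lambda e^{-a^2/2}\le\lambda-1.
\]
Hence $\beta^*\ge1-\gamma/2$. At $\gamma=1$, numerical maximization gives $a\approx2.62$ and $\beta^*\approx0.709$. Every non-increasing density on $(0,\infty)$ is a mixture of uniform densities. So the uniform law has the smallest threshold among laws for which $|\epsilon|$ has such a density.

\subsection{Corruption Levels Close to One}

If $\nu$ has a bounded density, then $\beta^*<1$ for every fixed $\gamma$. To see this, put $L(\sigma)=\E_\nu e^{-w^2/2}$, so that $\rho=\sup_\sigma(\lambda\sigma L'-L)$. If $\rho=0$, the positive function $\sigma^{-1/\lambda}L(\sigma)$ is non-increasing. But $L(\sigma)=O(\sigma)$ and $\lambda>1$, so this function tends to zero as $\sigma\to0$, a contradiction.

To approach 100\% at the Kaczmarz rate, one must therefore damp the step. By the examples above, damping suffices for Gaussian and uniform corruption but not for all laws. The classical device of symmetrizing by differences removes the remaining obstruction. Define the \emph{differenced system} by
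\[
\ba_i'=\frac{\ba_{2i}-\ba_{2i-1}}{\|\ba_{2i}-\ba_{2i-1}\|},\qquad
b_i'=\frac{b_{2i}-b_{2i-1}}{\|\ba_{2i}-\ba_{2i-1}\|}.
\]

\begin{cor}\label{cor:diff}
Let $\beta<1$ and $\gamma=(1-\beta)^4/2$. There is $q>0$, depending only on $\beta$, with the following property. For every $\nu$, if the corruptions are i.i.d.\ with law $\mu$, then QRK on the differenced system satisfies the conclusion of Theorem~\ref{thm:below}, with $c_0,C,c$ depending only on $\beta$.
\end{cor}

\begin{proof}
By rotational invariance, $\ba_i'$ is uniform on the sphere and independent of $\|\ba_{2i}-\ba_{2i-1}\|$. So the new system satisfies Definition~\ref{def:model} with some law $\mu'=(1-\beta')\delta_0+\beta'\nu'$, where $1-\beta'\ge(1-\beta)^2$. This law is a scale mixture of the law of $\epsilon_2-\epsilon_1$, so its characteristic function $\chi$ takes values in $[0,1]$.

Fix $\sigma$, let $w=\epsilon'/\sigma$ with $\epsilon'\sim\mu'$, and put $a=\E e^{-w^2/2}=\E\chi(G/\sigma)$. Then $a\ge(1-\beta)^2$, and
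\[
\E[(1-w^2)e^{-w^2/2}]=\E[G^2\chi(G/\sigma)]\ge\int_0^a\Phi_s^2\,ds\ge\frac{\pi a^3}6\ge\frac{a^3}2.
\]
The first inequality holds because, among weights in $[0,1]$ with mean $a$, the indicator of $\{|G|\le\Phi_a\}$ minimizes the weighted mean of $G^2$. The second uses $\Phi_s\ge\sqrt{\pi/2}\,s$. As $(\lambda-1)/\lambda=\gamma/2$, we obtain
\[
\E K(0,w)=\lambda\Big(\E[(1-w^2)e^{-w^2/2}]-\frac{\gamma a}2\Big)\ge\frac{a(a^2-\gamma)}2\ge\frac{(1-\beta)^6}4.
\]
The infimum of the left side over $\sigma$ is $1-\beta'(1+\rho')$, where $\rho'$ is the constant \eqref{eq:formula} for $\nu'$. Since $\gamma\le1/2$, we have $\rho'\le\rho_{\max}\le1$. Thus $1/(1+\rho')-\beta'\ge(1-\beta)^6/8$. Apply Proposition~\ref{prop:max}(c) and Theorem~\ref{thm:below} with $\eta=\Delta=(1-\beta)^6/16$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The amount of random corruption that QRK absorbs at the Kaczmarz rate is given by the one-dimensional formula \eqref{eq:formula}, for fixed and streaming systems alike. With exact projections it is about 78.6\% for Gaussian corruption and 46.6\% for the worst oblivious corruption. Higher levels lead to a long stall at the scale of the corruptions, which damping and differencing remove.

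Several questions remain. We have not determined how $m/n$ must grow as $\beta$ approaches $\beta^*$. Theorem~\ref{thm:above} concerns a fixed quantile and is informative when $D$ is at least a multiple of $\log T$; we removed these restrictions only for streaming systems with Gaussian corruption. For heavy-tailed corruption in a fixed system, the length of the stall is known only to lie between $e^{c\sqrt n}$ and $e^{Cn}$. Finally, it would be interesting to know whether \eqref{eq:formula} persists for anisotropic rows, where the error is no longer described by a single scale.

\end{document}
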